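# A GLOBALLY CONVERGENT NEWTON-TYPE RECURRENCE WITHOUT DIVISION OR BRANCHING

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that inverse-free Newton's method can be built into a globally convergent recurrence which uses neither divisions nor comparisons. For all $N$ and $d$ there is one polynomial recurrence with rational coefficients which converges at least quadratically to a zero of every real polynomial system of degree at most $d$ in $N$ unknowns that has a real zero, simple or not. Nineteen of its variables form a clock with a prescribed initial value, and all the others may start anywhere. More generally, such a recurrence exists for every map that is semialgebraic over $\mathbb Q$. We give a version for coercive $C^2$ functions of polynomial growth with nonsingular Jacobi matrix. We also show that, with rational coefficients, one cannot leave all initial values free. These are existence results in exact arithmetic.

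**Keywords** Newton's method, division-free iteration, global convergence, at least quadratic convergence, basin of attraction.

**MSC(2010)** 65H10, 65Q30, 14P10, 37N30.

## 1. Introduction

Massalski and Nockowska-Rosiak in [12] studied, for $f:\mathbb R^N\to\mathbb R^N$, the recurrence

$$
\begin{cases}Y_{n+1}=Y_n(2I-f'(x_n)Y_n),\\ x_{n+1}=x_n-Y_{n+1}f(x_n),\end{cases}\tag{1.1}
$$

called inverse-free Newton's method. It extends the scalar iteration of Blanchard and Chamberland [3], and its first line is the iteration of Schulz [17]. Up to the order of the two updates, it goes back to Ulm [20] and Hald [10]. We use the same notion of order as [12].

**Definition 1.1.** A sequence $(x_n)$ converges to $x^*$ *at least quadratically* if $\|x_n-x^*\|\le a_n$ for large $n$, where $0<a_n\to0$ and $a_{n+1}/a_n^2$ has a finite positive limit.

A zero $x^*$ of $f$ is *simple* if $\det f'(x^*)\ne0$. The local behaviour of Eq. (1.1) is as follows.

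**Theorem 1.1** ([12, Theorem 2.3]). *Let $x^*$ be a simple zero of $f\in C^2$. If $(x_1,Y_1)$ is close enough to $(x^*,f'(x^*)^{-1})$, then $(x_n)$ converges to $x^*$ at least quadratically.*

The experiments in [12] show that the basins of attraction of Eq. (1.1) are much smaller than those of classical Newton's method. The initial matrices used there also require an inversion or a division. So it is natural to ask whether global convergence is possible at all when one repeats a fixed formula made of additions, subtractions and multiplications. The question already arises for computing $1/a$, when no bound on $a$ is known.

In the main result of this paper we show that it is possible. For every map $\varphi:\mathbb R^m\to\mathbb R^N$ that is semialgebraic over $\mathbb Q$ we construct a polynomial recurrence

$$
c_{n+1}=\Gamma(c_n),\qquad z_{n+1}=F(a,c_n,z_n)\tag{1.2}
$$

with rational coefficients. The *clock* $c_n\in\mathbb R^{19}$ starts from a fixed rational point and does not depend on the input $a$. For **every** $a\in\mathbb R^m$ and **every** initial value of $z_n$, the first $N$ coordinates $x_n$ of $z_n$ satisfy

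$$
\|x_n-\varphi(a)\|\le2^{-2^n}\quad\text{for all large }n.
$$

In particular, one recurrence solves all solvable real polynomial systems of a given size and degree, including those with multiple or nonisolated zeros. A similar recurrence, using values of $f$ and $f'$, converges globally for coercive $C^2$ functions with nonsingular Jacobi matrix and a known order of polynomial growth.

Damping alone does not give such a result. Whatever the step sizes are, a sufficiently large input can make the first steps overshoot, and then a nonlinear polynomial recurrence grows doubly exponentially. We therefore restart the computation at sparser and sparser times. Without branching, a restart must be performed by a multiplier which is extremely close to $0$ at those times and to $1$ at all others. The dynamical Mordell–Lang conjecture [2] predicts that no polynomial recurrence produces such a sequence exactly. Our main tool is a polynomial recurrence over $\mathbb Q$ which produces it with a doubly exponentially small error.

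The second part of the paper concerns basins of attraction. We prove that a polynomial recurrence with rational coefficients which converges at least quadratically to an irrational number, on a set of positive measure, diverges from most of its initial states. Hence some restriction on the initial state in Eq. (1.2) is necessary.

The convergence theorems for Eq. (1.1) in [3, 6, 10, 12, 20] are local or semilocal. Schulz's iteration converges for every nonsingular matrix after a scaling which uses comparisons and a division [14]. Among methods with division, McMullen [13] showed that no rational iteration in one complex variable is generally convergent in degree at least four. Shub and Smale [18] gave a generally convergent iteration using conjugation. The Weierstrass and Ehrlich–Aberth methods are not generally convergent [16, 8]. Strassen's elimination of divisions [19] applies to programs which compute polynomials.

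The idea of switching between phases of a computation by a clock comes from analog computation; see [5, 9, 4], and [11] for analytic maps. Those constructions use continuous time or non-polynomial functions. We know of no earlier result of the above kind for polynomial recurrences with unbounded inputs.

The paper is organized as follows. In Section 2 we construct the clock and prove the convergence theorems. In Section 3 we compare basins of attraction. Section 4 lists the limitations of the construction and some open questions.

## 2. Global at least quadratic convergence without division

### 2.1. Basic results

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|\cdot\|_2$ for the Euclidean norm. The letter $C$ denotes constants which may change from line to line. They may depend on the input and on the initial state, but not on time indices or loop lengths. For convenience, the recurrences with a clock start at $n=17$. Renumbering them from $n=1$ only improves the final error bounds.

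**Definition 2.1.** A set is *semialgebraic over $\mathbb Q$* if it is a finite Boolean combination of sets $\{p>0\}$, where $p$ is a polynomial with rational coefficients. A map is semialgebraic over $\mathbb Q$ if its graph is. Below we omit the words "over $\mathbb Q$" in proofs.

**Theorem 2.1** (Tarski–Seidenberg, [1, Chapter 2]). *A set defined from polynomial equations and inequalities with rational coefficients, by Boolean operations and quantifiers over real variables, is semialgebraic over $\mathbb Q$.*

We say that a $C^1$ map $\Phi$ has *growth $D$* if $\|\Phi(w)\|+\|\Phi'(w)\|\le C(1+\|w\|)^D$ for all $w$. A composition of such maps has a growth which depends only on the growths of its factors.

**Lemma 2.1.** *Let $G\ge2$, and let the maps $\Phi_n$ belong to a fixed finite set of maps of finite growth. Suppose that $\|w_n\|,\|\omega_n\|\le2^{CG^n}$ for $n_1\le n\le n_2$, that $\|w_{n_1}-\omega_{n_1}\|\le\eta$, and that*

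$$
\omega_{n+1}=\Phi_n(\omega_n),\qquad\|w_{n+1}-\Phi_n(w_n)\|\le\eta\qquad(n_1\le n<n_2).
$$

*Then $\|w_{n_2}-\omega_{n_2}\|\le2^{C'G^{n_2}}\eta$, where $C'$ depends only on $C$, $G$ and the set of maps.*

**Proof.** By the mean value theorem, $\|w_{n+1}-\omega_{n+1}\|\le2^{C''G^n}\|w_n-\omega_n\|+\eta$. Iterate this inequality and use $\sum_{n<n_2}G^n\le G^{n_2}$. □

### 2.2. A polynomial clock

Put $\chi_n=1$ if $n$ is a power of $4$, and $\chi_n=0$ otherwise.

**Theorem 2.2.** *For every $\Lambda>1$ there are a polynomial map $\Gamma:\mathbb R^{19}\to\mathbb R^{19}$ with integer coefficients and a point $c_{17}\in\mathbb Q^{19}$ such that one coordinate $\tau_n$ of the sequence $c_{n+1}=\Gamma(c_n)$ satisfies*

$$
|\tau_n-\chi_n|\le2^{-\Lambda^n}\quad\text{for all large }n.
$$

**Proof.** Choose a power of two $\nu\ge2\Lambda^4$ and put

$$
G=2\nu,\qquad\lambda=2G^2,\qquad\mu=\lambda^4,\qquad K=2\mu,\qquad M=16K.
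$$

Let $B$ be the $(\log_2M)$-th iterate of $b(v)=3v^2-2v^3$. We have $b(1-v)=1-b(v)$, and $0\le b(v)\le\min\{1,4v^2\}$ on $[-\frac12,\frac32]$. Hence $v^M$ divides $B(v)$, and

$$
B(1-v)=1-B(v),\qquad0\le B(v)\le\min\{1,(4|v|)^M\}\quad\text{for }v\in[-\tfrac12,\tfrac32].\tag{2.1}
$$

For $\ell>0$ and $r\in\mathbb Z$ define

$$
g(\ell,r)=\big(2^{-\ell r^2},\,2^{\ell(2r-1)},\,2^{-2\ell}\big),\qquad H(w_1,w_2,w_3)=(w_1w_2,\,w_2w_3,\,w_3).
$$

With powers of vectors taken coordinatewise,

$$
H(g(\ell,r))=g(\ell,r-1),\qquad g(\ell,r)^K=g(K\ell,r).\tag{2.2}
$$

Thus $H$ performs a countdown. The first coordinate of $g(\ell,r)$ equals $1$ at $r=0$ and is at most $2^{-\ell}$ for every other $r$.

Consider $y_n,w_n\in\mathbb R^3$ and $u_n\in\mathbb R$ given by

$$
\begin{cases}
y_{n+1}=H(y_n)^K+t_n\,g(\mu^n,n-1),\\
u_{n+1}=(1-t_n)B(u_n)+t_n(1-u_n),\\
w_{n+1}=(1-t_n)B(u_n)H(w_n/u_n)+t_n(1-u_n)\,g(\nu^n,n-1),
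\end{cases}\tag{2.3}
$$

where $t_n=B(y_{n,1})$, $y_{17}=g(\mu^{16},15)$, $u_{17}=0$ and $w_{17}=0$. We set $\tau_n=w_{n,1}$.

The expression $B(u)H(w/u)$ is a polynomial in $(u,w)$, divisible by $u$, so no division occurs. The coordinates of $g(\mu^n,n-1)$ are monomials in the six numbers $A_i^\pm=2^{\pm n^i\mu^n}$, $i=0,1,2$. For each choice of sign these numbers evolve by

$$
(A_0,A_1,A_2)\mapsto\big(A_0^\mu,\ (A_0A_1)^\mu,\ (A_0A_1^2A_2)^\mu\big).
$$

The same applies to $\nu$. So Eq. (2.3) is an autonomous recurrence in $12+7=19$ variables, with integer coefficients and a rational initial state.

We divide time into *blocks* $S<n\le2S$, where $S=16,32,64,\dots$

*Step 1. Rough pulses.* We prove that $t_n\in[0,1]$ and

$$
t_n\le2^{-\mu^n}\quad(S<n<2S),\qquad t_{2S}\ge\tfrac{63}{64}.\tag{2.4}
$$

For $S<n\le2S$ put

$$
\ell_n=\mu^SK^{n-S-1}=\mu^{n-1}2^{n-S-1},\qquad r_n=2S-n.
$$

Let $\varepsilon_n$ be the largest absolute difference between the binary logarithms of corresponding coordinates of $y_n$ and $g(\ell_n,r_n)$. The estimates below also show inductively that $t_n\in[0,1]$ and that the coordinates of $y_n$ are positive. By Eq. (2.2), the binary logarithms of the coordinates of $H(y_n)^K$ are within $2K\varepsilon_n$ of those of $g(K\ell_n,r_n-1)$.

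Let $S<n<2S$ and $\varepsilon_n\le\frac14$, and put $m=\ell_nr_n^2$. For $s=n-S-1$ we have $2^sr_n^2\ge(s+1)r_n\ge s+r_n=S-1$. Hence $m\ge\mu^{n-1}(S-1)$. By Eq. (2.1),

$$
t_n\le(4\cdot2^{1/4-m})^M\le2^{-8Km}\le2^{-\mu^n}.
$$

The coordinates of $H(y_n)^K$ are at least $2^{-3Km}$. Those of $g(\mu^n,n-1)$ are at most $2^{4(S-1)\mu^n}\le2^{2Km}$. So in each coordinate of the first line of Eq. (2.3), the ratio of the second term to the first is at most $2^{-3Km}\le2^{-\mu^n}$. Therefore

$$
\varepsilon_{n+1}\le2K\varepsilon_n+2^{1-\mu^n}.\tag{2.5}
$$

Now let $n=2S$ and $\varepsilon_n\le\frac1{16}$. Then $|y_{n,1}-1|\le\varepsilon_n$, and so $1-t_n\le(4\varepsilon_n)^M\le\frac12$. Since $K\ell_n=2^S\mu^n$, the coordinates of $H(y_n)^K$ are at most $2^{\mu-2^S\mu^n}$. Those of $t_ng(\mu^n,n-1)$ are at least $2^{-1-4S^2\mu^n}$. As $S\ge16$, the ratio of the first term to the second is at most $2^{-\mu^n}$. Moreover, $g(\mu^n,n-1)=g(\ell_{n+1},r_{n+1})$, and $|\log_2t_n|\le2(1-t_n)$. Thus

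$$
\varepsilon_{2S+1}\le2(4\varepsilon_{2S})^M+2^{1-\mu^{2S}}.\tag{2.6}
$$

We claim that $\varepsilon_{S+1}\le(4K)^{-S}$ for every block. This holds for $S=16$, because $\varepsilon_{17}=0$. Assume it for $S$. Since $2^{1-\mu^n}\le\frac12(4K)^{-n}$ for $n\ge16$, Eq. (2.5) gives successively

$$
\varepsilon_n\le2(2K)^{n-S-1}(4K)^{-S}\le\tfrac14\,2^{-S}\qquad(S<n\le2S).
$$

Hence $1-t_{2S}\le2^{-MS}$. By Eq. (2.6),

$$
\varepsilon_{2S+1}\le2^{1-MS}+\tfrac12(4K)^{-2S}\le(4K)^{-2S}.
$$

This proves the claim and Eq. (2.4).

The pulses $t_{2S}$ are not yet close enough to $1$. The next two steps correct this.

*Step 2. A switch.* Call a block *off* if $S$ is a power of $4$, and *on* otherwise. Clearly $u_n\in[0,1]$. Put $\delta_n=u_n$ in off blocks and $\delta_n=1-u_n$ in on blocks. The second line of Eq. (2.3) is invariant under $u\mapsto1-u$. Hence

$$
\delta_{n+1}\le B(\delta_n)+t_n\quad(S<n<2S),\qquad\delta_{2S+1}\le\delta_{2S}+1-t_{2S}.
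$$

Suppose that $\delta_{S+1}\le\frac1{16}$, which is true for $S=16$. Then $\delta_{S+1+s}\le2^{-4\mu^s}$ for $0\le s\le S-1$. Indeed, if this holds for some $s<S-1$, then both $B(\delta_{S+1+s})$ and $t_{S+1+s}$ are at most $2^{-64\mu^{s+1}}$, by Eqs. (2.1) and (2.4). It follows that $\delta_{2S+1}\le\frac1{16}$. So in all blocks

$$
\delta_n\le\tfrac1{16},\qquad\delta_{2S}\le2^{-4\mu^{S-1}}\le2^{-\lambda^{2S}}.\tag{2.7}
$$

*Step 3. Accurate pulses.* For $u\in[0,1]$ we have

$$
\|B(u)H(w/u)\|\le Cu(1+\|w\|)^2.
$$

Together with $\|g(\nu^n,n-1)\|\le2^{2n\nu^n}$, this gives $\|w_n\|\le2^{CG^n}$.

Consider an on block with $S$ large, and put $\hat w_n=w_n/u_n$ in it. Here $u_n\ge\frac{15}{16}$. Write $g_n=g(\nu^n,n-1)$. The last two lines of Eq. (2.3) give the identities

$$
\begin{aligned}
w_{S+1}&=u_{S+1}g_S+(1-t_S)\big(B(u_S)H(w_S/u_S)-B(u_S)g_S\big),\\
w_{n+1}&=u_{n+1}H(\hat w_n)+t_n(1-u_n)\big(g_n-H(\hat w_n)\big)\qquad(S<n<2S).
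\end{aligned}
$$

Thus the inaccuracy of the pulse $t_S$ cancels in the quotient $\hat w_{S+1}$. Since $u_S\le2^{-\lambda^S}$ and $t_n\le2^{-\mu^n}$, we obtain

$$
\|\hat w_{S+1}-g_S\|\le\eta,\qquad\|\hat w_{n+1}-H(\hat w_n)\|\le\eta,\qquad\text{where }\eta=2^{CG^{2S}-\lambda^S}.
$$

We have $\lambda^S=2^SG^{2S}$. So Lemma 2.1 and Eq. (2.2) yield

$$
\|\hat w_n-g(\nu^S,2S-n)\|\le2^{-G^{2S}}\qquad(S<n\le2S).
$$

Consequently $|\tau_n|\le2\cdot2^{-\nu^S}$ for $S<n<2S$. By Eq. (2.7), also $|\tau_{2S}-1|\le2^{-\nu^S}$.

It remains to consider the following off block. The last estimate gives $\|H(\hat w_{2S})\|\le4\cdot2^{-\nu^S}$, so

$$
\|w_{2S+1}\|\le4\cdot2^{-\nu^S}+2^{4S\nu^{2S}-\lambda^{2S}}.
$$

For $2S<n<4S$ we have $u_n\le\frac1{16}$, and $B(u)\le u^2$ on $[0,\frac1{16}]$. Therefore $\|w_{n+1}\|\le\|w_n\|+2^{2n\nu^n-\mu^n}$ as long as $\|w_n\|\le1$. Summing, we get $\|w_n\|\le5\cdot2^{-\nu^S}$ for $2S<n\le4S$.

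The only power of $4$ in $(S,4S]$ is $2S$. Hence $|\tau_n-\chi_n|\le5\cdot2^{-\nu^S}$ on this interval. Since $\nu^S\ge2^S\Lambda^{4S}\ge\Lambda^n+3$, the theorem follows. □

### 2.3. From loops to a single recurrence

**Definition 2.2.** A *loop scheme* consists of a point $w_0\in\mathbb R^k$ and maps $\Phi_1,\dots,\Phi_L:\mathbb R^k\to\mathbb R^k$ of finite growth. Its *output* for loop length $T\ge1$ is

$$
\xi_T=\pi\circ\Phi_L^T\circ\dots\circ\Phi_1^T(w_0),
$$

where $\Phi^T$ is the $T$-th iterate and $\pi$ is the projection onto the first $N$ coordinates.

Given a loop scheme, put $\Psi_i=\Phi_i^{\,8\cdot4^{L-i}}$ for $i\le L$, and $\Psi_{L+1}=\mathrm{id}$. Let $D\ge2$ be a common growth of these maps. Let $\tau_n$ be the clock of Theorem 2.2 for $\Lambda=(2D)^{4^{L+1}}$. We consider the recurrence

$$
w_{i,n+1}=(1-\tau_n)\Psi_i(w_{i,n})+\tau_n\Psi_i(w_{i-1,n}),\qquad i=1,\dots,L+1,\tag{2.8}
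$$

with $w_{0,n}=w_0$ and output $x_n=\pi w_{L+1,n}$. At each pulse, every stage discards its own state and takes over the result of the preceding stage.

**Proposition 2.1.** *If $\xi_T=x^*+O(2^{-2^T})$, then for all initial values of $w_1,\dots,w_{L+1}$ in Eq. (2.8) we have $\|x_n-x^*\|\le2^{-2^n}$ for all large $n$.*

**Proof.** The sequence $(\tau_n)$ is bounded. So $R_n=1+\max_i\|w_{i,n}\|$ satisfies $R_{n+1}\le CR_n^D$, and hence $R_n\le2^{CD^n}$.

Let $n$ be large, and choose $j$ with $4^{j+L+1}<n\le4^{j+L+2}$. We follow one computation through all the stages. Put $\hat w_s=\omega_s=w_0$ at $s=4^{j+1}$, and define

$$
\hat w_{s+1}=w_{i,s+1},\qquad\omega_{s+1}=\Psi_i(\omega_s)\qquad\text{for }4^{j+i}\le s<4^{j+i+1},\quad1\le i\le L+1.
$$

Both sequences are bounded by $2^{CD^s}$. If $\tau_s$ is replaced by $\chi_s$, the right side of Eq. (2.8) at time $s$ becomes $\Psi_i(\hat w_s)$. Therefore

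$$
\|\hat w_{s+1}-\Psi_i(\hat w_s)\|\le2^{CD^s}|\tau_s-\chi_s|\le2^{CD^n-(2D)^n}\qquad(4^{j+1}\le s<n).
$$

Here we used $s\ge n/4^{L+1}$ and the choice of $\Lambda$. By Lemma 2.1, $\|\hat w_n-\omega_n\|\le2^{CD^n-(2D)^n}$.

For $i\le L$, the map $\Psi_i$ is applied $3\cdot4^{j+i}$ times in the definition of $\omega_n$. Hence $\pi\omega_n=\xi_T$ with $T=24\cdot4^{j+L}\ge3n/2$. Since $\pi\hat w_n=x_n$,

$$
\|x_n-x^*\|\le2^{CD^n-(2D)^n}+C\,2^{-2^{3n/2}}\le2^{-2^n}
$$

for large $n$. □

### 2.4. Smooth functions

Consider the following four maps on triples $(x,Y,h)\in\mathbb R^N\times\mathbb R^{N\times N}\times\mathbb R$. Each changes only the indicated variables.

$$
\begin{aligned}
\Phi_1&:\ h\mapsto h-h^3,\\
\Phi_2&:\ x\mapsto x-hf'(x)^\top f(x),\\
\Phi_3&:\ Y\mapsto Y+h(I-Yf'(x))f'(x)^\top,\\
\Phi_4&:\ \text{one step of Eq. (1.1) on }(x,Y).
\end{aligned}\tag{2.9}
$$

**Lemma 2.2.** *Let $f\in C^2$. Suppose that the solution of $\dot x=-f'(x)^\top f(x)$ starting at $p$ converges to a simple zero $x^*$ of $f$. If $p_T\to p$, then the $x$-component of $\Phi_4^T\Phi_3^T\Phi_2^T\Phi_1^T(p_T,0,\frac12)$ equals $x^*+O(2^{-2^T})$.*

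**Proof.** For $0<h\le\frac12$, one step of $\Phi_1$ increases $h^{-2}$ by a number between $2$ and $4$. So after the first loop

$$
(4+4T)^{-1/2}\le h\le(4+2T)^{-1/2}.\tag{2.10}
$$

In particular, $h\to0$ and $hT\to\infty$ as $T\to\infty$.

The second loop is Euler's method for the gradient flow of $E=\frac12\|f\|_2^2$. On a Euclidean ball centred at $x^*$, the eigenvalues of the Hessian of $E$ lie in an interval $[\alpha,\beta]$ with $\alpha>0$. The flow enters the interior of this ball at some finite time. Euler's method converges on bounded time intervals, so for large $T$ the iterates enter the ball after $O(1/h)=o(T)$ steps. If $h\beta\le1$, each later step multiplies $\|x-x^*\|_2$ by at most $1-\alpha h$. Hence the result of the second loop tends to $x^*$.

In the third loop $J=f'(x)$ is fixed, and each step multiplies $I-YJ$ on the right by $I-hJ^\top J$. Since $J\to J^*:=f'(x^*)$, the resulting matrix tends to $Y^*:=(J^*)^{-1}$.

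For one step $(x,Y)\mapsto(\tilde x,\tilde Y)$ of the last loop,

$$
\begin{aligned}
\tilde Y-Y^*&=-(Y-Y^*)J^*(Y-Y^*)-Y(f'(x)-J^*)Y,\\
\tilde x-x^*&=(Y^*-\tilde Y)J^*(x-x^*)-\tilde Y\big(f(x)-J^*(x-x^*)\big).
\end{aligned}
$$

Thus $\sigma=\max\{\|Y-Y^*\|,\|x-x^*\|^{1/2}\}$ satisfies $\tilde\sigma\le C\sigma^2$ whenever $\sigma$ is small. For large $T$ we have $C\sigma\le\frac12$ at the start of the loop. Hence $C\sigma\le2^{-2^T}$ at its end. □

**Theorem 2.3.** *For all $N$ and $d$ there is a recurrence, using only additions, subtractions, multiplications, rational constants and a fixed number of values of $f$ and $f'$ per step, with the following property. Let $f:\mathbb R^N\to\mathbb R^N$ be a $C^2$ function such that*

i) *$f$ and its first and second derivatives are $O((1+\|x\|)^d)$;*

ii) *$\det f'(x)\ne0$ for all $x$, and $\|f(x)\|\to\infty$ as $\|x\|\to\infty$.*

*If the clock starts from its prescribed rational value, then for all initial values of the other variables the output converges to a zero of $f$ at least quadratically.*

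**Proof.** By ii), the gradient flow of $E$ starting at $0$ is bounded. It therefore accumulates at a critical point of $E$, which by ii) is a simple zero of $f$. A simple zero is an attracting equilibrium, so the flow converges to it.

By i), the maps in Eq. (2.9) have a growth depending only on $d$. Apply Lemma 2.2 with $p_T=0$, and then Proposition 2.1 with $w_0=(0,0,\frac12)$. □

### 2.5. Arbitrary polynomial systems

A loop scheme is *polynomial* if the maps $\Phi_i$ are polynomial over $\mathbb Q$ and $w_0$ is a polynomial function over $\mathbb Q$ of an input $a\in\mathbb R^m$. We call a function $\psi$ on a set $V\subset\mathbb R^m$ *attainable* if some polynomial loop scheme satisfies

$$
\xi_T(a)=\psi(a)+O(2^{-2^T})\quad\text{for every }a\in V.
$$

The implied constant may depend on $a$.

We will use three simple facts.

- Schemes can be run one after another on separate coordinates, while $a$ is kept unchanged.
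- Assigning to a new coordinate a polynomial in the earlier ones is a loop, because repeating the assignment changes nothing. Hence polynomials over $\mathbb Q$ in attainable functions are attainable.
- Replacing each $\Phi_i$ by $\Phi_i^c$ replaces $\xi_T$ by $\xi_{cT}$.

**Lemma 2.3.** *Every function $\psi:\mathbb R^m\to\mathbb R$ that is semialgebraic over $\mathbb Q$ is attainable.*

**Proof.** *Step 1. Signs.* Let $p\in\mathbb Q[a]$. Compute $h$ as in Eq. (2.10), put $v=hp(a)$, and apply the Newton–Schulz sign iteration $v\mapsto(3v-v^3)/2$ a total of $2T$ times.

If $p(a)=0$, then $v$ remains $0$. If $p(a)>0$, then $v\in(0,1]$ for large $T$, and this interval is invariant. Each step multiplies $v$ by at least $\frac{11}8$ while $v\le\frac12$. So $v\ge\frac12$ after $O(\log T)$ steps. Afterwards $\frac32(1-v)\le\frac34$, and this quantity is at most its previous square at each step. The final error is therefore $O(2^{-2^T})$. The case $p(a)<0$ is symmetric.

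Thus $\operatorname{sign}p$ is attainable on $\mathbb R^m$. The indicator of a semialgebraic set is a polynomial in finitely many signs, so it is attainable too.

*Step 2. Gluing.* Suppose that $V$ is a finite disjoint union of semialgebraic sets $V_i$, and that a function is attained on $V_i$ by a scheme with output $\xi_{i,T}$. There is $G\ge2$, independent of $a$, such that

$$
|\xi_{i,T}(a)|\le2^{C(a)G^T}\quad\text{for all }a\in\mathbb R^m.
$$

Let $I_{i,T}$ attain the indicator of $V_i$, and choose an integer $c$ with $2^c>G$. Then $\sum_iI_{i,cT}(a)\,\xi_{i,T}(a)$ attains the function on $V$.

*Step 3. Roots.* We prove the following statement by induction on $k$.

> Let $\psi:V\to\mathbb R$ be semialgebraic, and let $Q\in\mathbb Q[a,y]$ have degree at most $k$ in $y$. Suppose that $Q(a,\cdot)\not\equiv0$ and $Q(a,\psi(a))=0$ for every $a\in V$. Then $\psi$ is attainable.

For $k=0$ the set $V$ is empty. Let $k\ge1$, and write $Q_y=\partial Q/\partial y$. For $a\in V$ the polynomial $Q(a,\cdot)$ is nonconstant, so $Q_y(a,\cdot)\not\equiv0$. By Step 2 we may split $V$ into finitely many semialgebraic parts. All sets and functions below are semialgebraic by Theorem 2.1.

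On the part where $Q_y(a,\psi(a))=0$, the induction hypothesis applies. On the remaining part, let $(\alpha(a),\beta(a))$ be the largest open interval containing $\psi(a)$ on which $Q_y(a,\cdot)$ has no zero. Split this part according to which endpoints are finite. Finite endpoints are roots of $Q_y$, so they are attainable by the induction hypothesis.

Hence the interval contains an attainable point $p(a)$. According to the case, take $(\alpha+\beta)/2$, $\alpha+1$, $\beta-1$ or $0$.

On this interval $Q(a,\cdot)$ is strictly monotone, so $Q_yQ$ has the sign of $y-\psi(a)$. The solution of $\dot y=-Q_yQ$ starting at $p(a)$ therefore converges to the simple zero $\psi(a)$. Run the scheme for $p$, and then the loops in Eq. (2.9) for $f=Q(a,\cdot)$. These loops are polynomial in $a$ and the other coordinates. By Lemma 2.2 they attain $\psi$.

*Step 4.* The graph of $\psi$ is described by the signs of finitely many polynomials $Q_i\in\mathbb Q[a,y]$. For each $a$, some $Q_i(a,\cdot)$ is not identically zero and vanishes at $\psi(a)$. Otherwise all these signs would be constant in $y$ near $\psi(a)$, and the graph would contain a vertical segment. Split $\mathbb R^m$ according to the first such index $i$, and apply Steps 3 and 2. □

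We can now prove the main result.

**Theorem 2.4.** *Let $\varphi:\mathbb R^m\to\mathbb R^N$ be semialgebraic over $\mathbb Q$. There are polynomial maps $\Gamma$ and $F$ with rational coefficients and a point $c\in\mathbb Q^{19}$ with the following property. For every $a\in\mathbb R^m$ and every $z$, the recurrence in Eq. (1.2), started from $(c,z)$, satisfies*

$$
\|x_n-\varphi(a)\|\le2^{-2^n}\quad\text{for all large }n,
$$

*where $x_n$ consists of the first $N$ coordinates of $z_n$.*

**Proof.** By Theorem 2.1 and Lemma 2.3, each coordinate of $\varphi$ is attainable. Running the corresponding schemes in succession gives a polynomial loop scheme with $\xi_T(a)=\varphi(a)+O(2^{-2^T})$ for all $a$. Its maps do not depend on $a$, which enters only through $w_0$. So one clock serves all inputs.

Take $z=(w_{L+1},\dots,w_1)$, define $F$ by Eq. (2.8), and apply Proposition 2.1. □

**Corollary 2.1.** *For all $N$ and $d$ there is a recurrence of the form (1.2), with rational coefficients and a prescribed rational initial clock, with the following property. Let $f:\mathbb R^N\to\mathbb R^N$ be any polynomial map of degree at most $d$ which has a real zero, and let $a$ be its vector of coefficients. For every initial value of $z_n$, the output converges at least quadratically to a zero of $f$ of least Euclidean norm.*

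**Proof.** The zeros of least Euclidean norm form a nonempty compact set. Let $\varphi(a)$ be its lexicographically smallest point, and put $\varphi(a)=0$ if $f$ has no real zero. By Theorem 2.1 the map $\varphi$ is semialgebraic, so Theorem 2.4 applies. □

**Remark 2.1.** Complex systems are covered by separating real and imaginary parts. Theorem 2.4 also applies to the function equal to $1/a$ for $a\ne0$ and to $0$ for $a=0$. More generally, it applies to the Moore–Penrose inverse of real matrices of a fixed size, with no information on their norm or rank. These maps are discontinuous, while each $x_n$ is a polynomial in $a$. So the time from which the error bound holds must in general depend on $a$.

## 3. Comparison in terms of basins of attraction

The assumptions of Theorem 2.3 do not make either of the standard methods globally convergent. Consider

$$
f(x)=3x^5-10x^3+23x,\qquad f'(x)=15(x^2-1)^2+8>0.
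$$

We have $f(\pm1)=\pm16$, $f'(\pm1)=8$ and $f''(\pm1)=0$. Hence $\{1,-1\}$ is a cycle of classical Newton's method, and $\{(1,\frac18),(-1,\frac18)\}$ is a cycle of Eq. (1.1). In both cases the derivative of the iteration vanishes on the cycle, so the cycle attracts an open set. The recurrence of Theorem 2.3 converges to the zero of $f$ from all initial values of its non-clock variables.

We now show that, with rational coefficients, one cannot leave all variables free. Much more precise escape results are known for a class of polynomial maps of $\mathbb C^2$; see [7, Theorem D].

We use Pólya's inequality [15]. If a real polynomial $P$ in one variable has degree $d\ge1$ and leading coefficient $b$, then the set $\{s\in\mathbb R:|P(s)|\le\varepsilon\}$ has length at most $4(\varepsilon/|b|)^{1/d}$.

**Theorem 3.1.** *Let $F:\mathbb R^k\to\mathbb R^k$ be a polynomial map with rational coefficients, and let $x_n(z)$ be the first coordinate of $F^n(z)$. Suppose that $x_n(z)$ converges at least quadratically to a fixed irrational number $x^*$ for all $z$ in a set of positive measure. Then there is $C$ such that, in every Euclidean ball of radius $R$, the points $z$ for which $(x_n(z))$ is bounded occupy at most the fraction $C/R$ of the volume.*

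**Proof.** Put $P_n=x_{n+1}-x_n$, so that $P_{n+1}=P_n\circ F$. No $P_n$ is the zero polynomial. Otherwise $x_n=x^*$ on a set of positive measure, and so $x_n\equiv x^*$. This is impossible because $x_n$ has rational coefficients.

Let $d_n=\deg P_n$ and $D_n=1+d_0+\dots+d_{n-1}$. Let $q$ be a common denominator of the coefficients of $F$. By induction, $q^{D_n}P_n$ has integer coefficients.

Suppose that $d_n\ge1$, and let $\hat P$ be the homogeneous part of degree $d_n$ of $q^{D_n}P_n$. It has a coefficient of modulus at least $1$. By Bernstein's inequality, a univariate polynomial of degree at most $d$ which is bounded by $1$ on $[-1,1]$ is bounded by $3^d$ on the unit disc. Applying this in each variable, together with Cauchy's estimate, gives $\max_{[-1,1]^k}|\hat P|\ge3^{-kd_n}$.

So there is a real unit vector $\theta$ with $|\hat P(\theta)|\ge(3^k\sqrt k)^{-d_n}$. Apply Pólya's inequality on the lines parallel to $\theta$ and use Fubini's theorem. For every ball $U$ of radius $R$ we obtain

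$$
\frac{\operatorname{vol}\{z\in U:|P_n(z)|\le\varepsilon\}}{\operatorname{vol}U}\le\frac\gamma R\,\big(q^{D_n}\varepsilon\big)^{1/d_n},\tag{3.1}
$$

where $\gamma$ depends only on $k$.

By assumption, there are $n_0$ and a bounded set of positive measure on which $|P_n|\le2^{-(3/2)^n}$ for all $n\ge n_0$. Then Eq. (3.1) gives $(3/2)^n\le CD_{n+1}$. If $d_n=0$, the same bound follows from $|P_n|\ge q^{-D_n}$.

Consequently $d_n\ge D_n/4$ for infinitely many $n$, since otherwise $D_n=O((5/4)^n)$. Along these indices $d_n\to\infty$. If $(x_n(z))$ is bounded, then $|P_n(z)|\le2^{d_n}$ for all large such $n$. By Eq. (3.1) and Fatou's lemma, these points occupy at most the fraction $2\gamma q^4/R$ of $U$. □

For $f(x)=x^2-2$, classical Newton's method converges from every real $x_1\ne0$. By Theorem 3.1, inverse-free Newton's method converges from only a fraction $O(1/R)$ of the states $(x_1,Y_1)$ in a ball of radius $R$.

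The same holds for every polynomial extension with rational coefficients that is locally quadratically convergent to $\sqrt2$, however many variables it has. Theorem 2.4 is consistent with this, because it prescribes the initial value of the clock.

## 4. Potential improvements

The recurrences constructed here are not proposed for numerical use. Their degrees and initial constants are enormous, and the proofs assume exact arithmetic. The output improves in bursts at the powers of $4$. Thus its order is quadratic in the sense of Definition 1.1, and we make no claim about the ratios of successive errors. We have also not estimated the time needed to reach the quadratic error bound.

Three questions remain open.

- How few clock variables suffice, and how small can the degree be for $1/a$ or $\sqrt a$?
- Can the clock be made tolerant of small relative errors committed at every step?
- Can assumption i) of Theorem 2.3 be removed? We use it to bound the size of the state which a restart must erase.

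## 5. Conclusions

We proved that, in exact arithmetic, neither division nor branching is needed for global, at least quadratic convergence to zeros of real polynomial systems of a given size and degree. A single polynomial recurrence with rational coefficients handles every solvable system, provided that nineteen clock variables receive a fixed initial value. The same is true for evaluating any map that is semialgebraic over $\mathbb Q$. If all initial values are left free, then a rational polynomial recurrence converging locally at least quadratically to an irrational zero diverges from most initial states.
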